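# A Short Proof of the High-SNR Capacity of MIMO-OWC Channels Under an Average-Power Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the high signal-to-noise ratio (SNR) capacity formula of Yang et al. for multiple-input multiple-output (MIMO) optical wireless communication (OWC) channels with a total average-power constraint. At a given power, the largest entropy of the noiseless output is determined by the volume of the convex hull of the origin and the channel columns. We write the noise as the signal of additional weak transmit apertures, so that this one entropy formula bounds the capacity from both sides. The bounds meet at high SNR as the added apertures fade. A lexicographic argument identifies the volume with the determinant sum of Yang et al. and repairs their tie-breaking rule. Both $n_{\rm T}\ge n_{\rm R}$ and $n_{\rm T}<n_{\rm R}$ are covered.**

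***Index Terms*—Channel capacity, convex hull, maximum entropy, MIMO, optical intensity channel.**

## I. Introduction

Optical wireless links with intensity modulation and direct detection carry information in the power of the emitted light. Their inputs are therefore nonnegative, and the power budget limits a first moment rather than a second. No closed form for the capacity is known, so much of the literature concerns bounds and asymptotics.

For a single aperture at each end, Lapidoth, Moser, and Wigger [1] obtained the high-SNR capacity from the entropy power inequality (EPI) and a duality bound. MIMO channels of full column rank were treated in [2], [3]. Moser, Wang, and Wigger [4] conjectured that the high-SNR capacity is in general the largest entropy of the noiseless output minus the entropy of the noise. Li et al. [5] settled the peak-limited case by minimum-energy signaling, and Chen et al. [6, Thm. 1] proved the same principle for general moment constraints on a compact support. Neither result covers unbounded inputs.

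Under an average-power constraint alone, the high-SNR capacity was determined by Yang et al. [7, Thms. 3 and 4].¹ Their proof, the only one known to us for the general case, has three stages:

1. The cone of noiseless outputs is partitioned by nonnegative basis pursuit (NN-BP). This uses the Karush–Kuhn–Tucker conditions, Berge's maximum theorem, a separate non-overlap lemma, and a perturbation limit for ties.
2. The lower bound applies the EPI to a mixture of exponential laws.
3. The converse reveals the active subcone to the receiver, splits the channel into scalar channels, and estimates Gaussian tail integrals for piecewise auxiliary densities.

This paper replaces the last two stages by one observation: *the noisy output is the noiseless output of a channel with $2n_{\rm R}$ more transmit apertures.* The converse then needs no partition, side information, scalar reduction, or tail estimate. The first stage becomes a short argument in linear algebra that needs no separate treatment of ties.

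The tools are classical. The entropy formula is an instance of the maximum-entropy principle [8, Ch. 12]; see [9] for moment-entropy inequalities in convex geometry. Its maximizer is the input law of [7]. Enlarging a constraint set to make room for noise is familiar from sphere-packing bounds such as [10]. The partition is a case of the basis decomposition of Walkup and Wets [11], and lexicographic tie-breaking comes from the simplex method [12]. The forms needed here are proved below, and no result of [7] is assumed.

The contributions are the following.

- *Volume Formula:* The determinant sum in [7] is a normalized convex-hull volume; see Lemma 1.
- *Capacity Bounds:* One entropy formula gives both a lower and an upper bound; see Proposition 1 and Theorems 1 and 2.
- *High-SNR Asymptotics:* The main theorem of [7] follows by continuity of volume; see Theorems 3 and 4.

Sec. II fixes the model, and Sec. III treats NN-BP. Secs. IV and V state the capacity results, and Sec. VI concludes. Appendices A–D contain the proofs. Appendix E, which the main proof does not use, recovers the finite-SNR bounds of [7].

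*Notation:* Vector inequalities, and the positive and negative parts $\mathbf z^+,\mathbf z^-\ge\mathbf 0$, are componentwise. We write $\mathbf e_j$ for the $j$th unit vector, $\mathbf 1$ for the all-one vector, and $\mathbb I_n$ for the identity matrix. The symbols $\mathsf E$, $\mathsf H$, $\mathsf h$, $\mathsf I$, and $\mathsf D$ stand for expectation, entropy, differential entropy, mutual information, and relative entropy. Logarithms are natural.

¹ All comparisons and numbering refer to the June 2026 text of [7]. The same arXiv record is also listed as "A Geometric Characterization of MIMO Optical Wireless Channel Capacity Under a Total Average-Power Constraint"; we have not seen a text with that title.

## II. Channel Model

The channel is
$$\mathbf Y=\mathbb H\mathbf X+\mathbf Z,\tag{1}$$
where $\mathbb H=(\mathbf h_1,\dots,\mathbf h_{n_{\rm T}})$ is a fixed $n_{\rm R}\times n_{\rm T}$ matrix of full rank, and $\mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I_{n_{\rm R}})$ is independent of $\mathbf X$. We allow $\mathbb H$ to have entries of either sign. For $\mathcal E>0$, the capacity $\mathsf C$ is the supremum of $\mathsf I(\mathbf X;\mathbf Y)=\mathsf h(\mathbf Y)-\mathsf h(\mathbf Z)$ over inputs with
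$$\mathbf X\ge\mathbf 0,\qquad \mathsf E\|\mathbf X\|_1\le\mathcal E.\tag{2}$$
Until Sec. V we assume $n_{\rm T}\ge n_{\rm R}$ and write $n=n_{\rm R}$.

For any real matrix $\mathbb M$ with $n$ rows and rank $n$, define
$$\mathcal S(\mathbb M)=\{\mathbb M\mathbf x:\mathbf x\ge\mathbf 0\},\qquad \mathcal K(\mathbb M)=\{\mathbb M\mathbf x:\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_1\le1\}.$$
The set $\mathcal K(\mathbb M)$, called $\mathcal S_{\rm unit}(\mathbb M)$ in [7, App. A], is the convex hull of the origin and the columns of $\mathbb M$. Its normalized volume is
$$V(\mathbb M)=n!\,\mathrm{Vol}_n\big(\mathcal K(\mathbb M)\big)\in(0,\infty).\tag{3}$$
Let $\mathbb H_{\mathcal I}$ consist of the columns indexed by $\mathcal I$, in increasing order. Let $\mathscr R(\mathbb H)$ be the family of $n$-element sets $\mathcal I$ for which $\mathbb H_{\mathcal I}$ is invertible.

## III. Nonnegative Basis Pursuit

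The NN-BP problem asks for the least power that produces a given noiseless output:
$$g_{\mathbb M}(\mathbf y)=\min\{\|\mathbf x\|_1:\mathbf x\ge\mathbf 0,\ \mathbb M\mathbf x=\mathbf y\},\qquad\mathbf y\in\mathcal S(\mathbb M).$$
The minimum is attained by compactness, so
$$\{\mathbf y\in\mathcal S(\mathbb M):g_{\mathbb M}(\mathbf y)\le t\}=t\,\mathcal K(\mathbb M),\qquad t\ge0.\tag{4}$$

### A. An Example

*Example 1:* The three examples of [7] are the cases $c=1,\,2,\,3/2$ of
$$\mathbb H=\begin{pmatrix}2&c&1\\1&c&2\end{pmatrix}.$$
For $0\le c\le3/2$, the hull $\mathcal K(\mathbb H)$ is the triangle with vertices $\mathbf 0,\mathbf h_1,\mathbf h_3$, and $V(\mathbb H)=|\det\mathbb H_{\{1,3\}}|=3$. For $c\ge3/2$, it is a union of two triangles, and $V(\mathbb H)=|\det\mathbb H_{\{1,2\}}|+|\det\mathbb H_{\{2,3\}}|=2c$. At $c=3/2$, these are two dissections of the same triangle. ◆

### B. The General Case

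Call $\mathscr F\subseteq\mathscr R(\mathbb H)$ an *NN-BP partition* if it has the two properties asserted in [7, Lemma 1]:

- **(P1)** The cones $\mathcal S(\mathbb H_{\mathcal I})$, $\mathcal I\in\mathscr F$, cover $\mathcal S(\mathbb H)$, and their pairwise intersections have zero volume.
- **(P2)** $g_{\mathbb H}(\mathbf y)=\|\mathbb H_{\mathcal I}^{-1}\mathbf y\|_1$ whenever $\mathcal I\in\mathscr F$ and $\mathbf y\in\mathcal S(\mathbb H_{\mathcal I})$.

For $\mathcal I\in\mathscr R(\mathbb H)$, let $\mathbf x^{\mathcal I}(\mathbf y)$ be the unique solution of $\mathbb H\mathbf x=\mathbf y$ that vanishes outside $\mathcal I$. For $j\notin\mathcal I$, put
$$\mathbf d_{\mathcal I,j}=\mathbf e_j-\mathbf x^{\mathcal I}(\mathbf h_j),\qquad\gamma_{\mathcal I,j}=\mathbf 1^{\mathsf T}\mathbb H_{\mathcal I}^{-1}\mathbf h_j.$$
Then $\mathbf d_{\mathcal I,j}$ is a nonzero vector in $\ker\mathbb H$, and $\mathbf 1^{\mathsf T}\mathbf d_{\mathcal I,j}=1-\gamma_{\mathcal I,j}$.

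Write $\mathbf d\succ\mathbf 0$ if the first nonzero term of $(\mathbf 1^{\mathsf T}\mathbf d,-d_1,\dots,-d_{n_{\rm T}})$ is positive, and $\mathbf x\succ\mathbf x'$ if $\mathbf x-\mathbf x'\succ\mathbf 0$. This total order is compatible with addition and positive scaling. Define
$$\mathscr S(\mathbb H)=\{\mathcal I\in\mathscr R(\mathbb H):\mathbf d_{\mathcal I,j}\succ\mathbf 0\text{ for all }j\notin\mathcal I\}.\tag{5}$$
If no $\gamma_{\mathcal I,j}$ equals $1$, the condition reads $\gamma_{\mathcal I,j}<1$, which is the definition in [7]. The following lemma is proved in Appendix A.

**Lemma 1 (Partition and Volume).**

- *Part I:* $\mathscr S(\mathbb H)$ is an NN-BP partition.
- *Part II:* Every NN-BP partition $\mathscr F$ satisfies
$$\sum_{\mathcal I\in\mathscr F}|\det\mathbb H_{\mathcal I}|=V(\mathbb H).\tag{6}$$

*Remark 1:* At a tie $\gamma_{\mathcal I,j}=1$, Algorithm 1 of [7] discards $\mathcal I$ if $j<\min\mathcal I$ or if the first entry of $\mathbb H_{\mathcal I}^{-1}\mathbf h_j$ is negative. This agrees with (5) unless that entry is zero, in which case the algorithm may keep too many sets.

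For instance, for $\mathbb H=(2,1,1;\,1,2,2)$ it keeps both $\{1,2\}$ and $\{1,3\}$, whose cones coincide. The determinant sum is then $6$, whereas $V(\mathbb H)=3$.

The output of the algorithm always contains the family (5). Theorem 3 below therefore shows that the capacity formula holds for that output exactly when the two families are equal. ◆

## IV. Main Results for $n_{\rm T}\ge n_{\rm R}$

Both capacity bounds come from the next proposition, proved in Appendix B.

**Proposition 1 (Maximum Entropy).** Let $\mathbb M$ have $n$ rows and rank $n$, and let $P>0$. Among random vectors $\mathbf U\ge\mathbf 0$ with $\mathsf E\|\mathbf U\|_1\le P$ for which $\mathbb M\mathbf U$ has a density,
$$\max\,\mathsf h(\mathbb M\mathbf U)=\log V(\mathbb M)+n\log\frac{eP}{n}.\tag{7}$$

The three theorems below are proved in Appendix C. First, applying (7) to $\mathbb H$ gives a lower bound.

**Theorem 1 (Lower Bound).**
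$$\mathsf C\ge\log V(\mathbb H)+n\log\frac{e\mathcal E}{n}-\mathsf h(\mathbf Z).\tag{8}$$

Second, fix $\varepsilon>0$ and add $2n$ virtual apertures of gain $\pm\varepsilon$ that emit the noise:
$$\mathbb H_\varepsilon=(\mathbb H,\ \varepsilon\mathbb I_n,\ -\varepsilon\mathbb I_n),\qquad \mathbf Y=\mathbb H_\varepsilon\begin{pmatrix}\mathbf X\\ \mathbf Z^+/\varepsilon\\ \mathbf Z^-/\varepsilon\end{pmatrix}.\tag{9}$$
Applying (7) to $\mathbb H_\varepsilon$ gives an upper bound of the same form.

**Theorem 2 (Upper Bound).** For every $\varepsilon>0$,
$$\mathsf C\le\log V(\mathbb H_\varepsilon)+n\log\frac{e\,(\mathcal E+\mathsf E\|\mathbf Z\|_1/\varepsilon)}{n}-\mathsf h(\mathbf Z).\tag{10}$$

Third, comparing the two bounds yields the main theorem of [7].

**Theorem 3 (High-SNR Asymptotics).** For $\mathscr F=\mathscr S(\mathbb H)$, and for every other NN-BP partition $\mathscr F$,
$$\lim_{\mathcal E/\sigma\to\infty}\Big\{\mathsf C-n_{\rm R}\log\frac{\mathcal E}{\sigma}\Big\}=\log\Big(\sum_{\mathcal I\in\mathscr F}|\det\mathbb H_{\mathcal I}|\Big)+\frac{n_{\rm R}}2\log\frac{e}{2\pi n_{\rm R}^2}.\tag{11}$$

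*Remark 2:* The proof uses the noise law only through $\mathsf h(\mathbf Z)$ and $\mathsf E\|\mathbf Z\|_1$. It therefore applies to $\mathbf Z=\sigma\mathbf W$ for any $\mathbf W$ that is independent of the input and has finite differential entropy and finite first moment. The limit is then $\log V(\mathbb H)+n\log(e/n)-\mathsf h(\mathbf W)$. ◆

## V. Extensions to $n_{\rm T}<n_{\rm R}$

As in [5], [7], the receiver can project onto the column space of $\mathbb H$ without loss. This gives the high-SNR statement of [7, Thm. 4]; see Appendix D.

**Theorem 4.** If $n_{\rm T}<n_{\rm R}$, then
$$\lim_{\mathcal E/\sigma\to\infty}\Big\{\mathsf C-n_{\rm T}\log\frac{\mathcal E}{\sigma}\Big\}=\frac12\log\det(\mathbb H^{\mathsf T}\mathbb H)+\frac{n_{\rm T}}2\log\frac{e}{2\pi n_{\rm T}^2}.\tag{12}$$

## VI. Conclusions

Once the noise is viewed as an extra input, achievability and converse follow from the same maximum-entropy formula. The only information inequalities needed are that relative entropy is nonnegative and that conditioning does not increase entropy. The high-SNR offset depends on the channel only through the volume of the convex hull of the origin and the channel columns. In particular, for a channel of full row rank, a new transmit aperture raises the offset exactly when its column lies outside that hull.

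## Appendix A: Proof of Lemma 1

### A. Part I

Fix $\mathbf y\in\mathcal S(\mathbb H)$, and call $\mathbf x$ *feasible* if $\mathbf x\ge\mathbf 0$ and $\mathbb H\mathbf x=\mathbf y$. The feasible vectors minimizing $\mathbf 1^{\mathsf T}\mathbf x=\|\mathbf x\|_1$ form a nonempty compact set. Maximizing $x_1$ over this set, then $x_2$, and so on, yields the least feasible vector $\mathbf x^\star$ in the order $\succ$.

*Optimality.* Let $\mathcal I\in\mathscr S(\mathbb H)$ and $\mathbf y\in\mathcal S(\mathbb H_{\mathcal I})$, so that $\mathbf x^{\mathcal I}(\mathbf y)$ is feasible. Every feasible $\mathbf x$ satisfies
$$\mathbf x-\mathbf x^{\mathcal I}(\mathbf y)=\sum_{j\notin\mathcal I}x_j\,\mathbf d_{\mathcal I,j}\succeq\mathbf 0.$$
The equality holds because both sides lie in $\ker\mathbb H$ and agree outside $\mathcal I$. Hence $\mathbf x^\star=\mathbf x^{\mathcal I}(\mathbf y)$, which proves (P2).

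*No overlap.* Call $\mathbf y$ *generic* if it is not in the span of fewer than $n$ columns of $\mathbb H$. Almost every $\mathbf y$ is generic. For generic $\mathbf y$, the support $\mathcal J$ of $\mathbf x^\star$ has at least $n$ elements. By the previous step, any $\mathcal I\in\mathscr S(\mathbb H)$ whose cone contains $\mathbf y$ must equal $\mathcal J$. So distinct cones meet in zero volume.

*Covering.* Let $\mathbf y$ be generic. Suppose a nonzero $\mathbf d\in\ker\mathbb H$ were supported in $\mathcal J$. Then both $\mathbf x^\star\pm t\mathbf d$ would be feasible for small $t>0$, and one of them would precede $\mathbf x^\star$. The columns indexed by $\mathcal J$ are therefore independent, so $\mathcal J\in\mathscr R(\mathbb H)$.

For $j\notin\mathcal J$, the vector $\mathbf x^\star+t\mathbf d_{\mathcal J,j}$ is feasible for small $t>0$, so $\mathbf d_{\mathcal J,j}\succ\mathbf 0$. Thus $\mathcal J\in\mathscr S(\mathbb H)$ and $\mathbf y\in\mathcal S(\mathbb H_{\mathcal J})$. Generic points are dense in $\mathcal S(\mathbb H)$, which is convex with nonempty interior. The finite union of the cones is closed, so it is all of $\mathcal S(\mathbb H)$. This proves (P1). ∎

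### B. Part II

By (4), (P1), and (P2), the set $\mathcal K(\mathbb H)$ is the union of the simplices $\mathcal K(\mathbb H_{\mathcal I})$, $\mathcal I\in\mathscr F$. They overlap in zero volume, and their volumes are $|\det\mathbb H_{\mathcal I}|/n!$. ∎

## Appendix B: Proof of Proposition 1

Write $g=g_{\mathbb M}$, $V=V(\mathbb M)$, and $\nu=P/n$. By (4), the set $\{g\le t\}$ has volume $Vt^n/n!$. So $g$ maps Lebesgue measure on $\mathcal S(\mathbb M)$ to the measure $Vt^{n-1}\,dt/(n-1)!$ on $[0,\infty)$. By the gamma integral,
$$f(\mathbf y)=\frac{e^{-g(\mathbf y)/\nu}}{V\nu^n},\qquad\mathbf y\in\mathcal S(\mathbb M),$$
is a probability density under which $g$ has mean $n\nu=P$.

For any admissible $\mathbf U$, we have $\mathbb M\mathbf U\in\mathcal S(\mathbb M)$ and $g(\mathbb M\mathbf U)\le\|\mathbf U\|_1$. Nonnegativity of relative entropy gives
$$\mathsf h(\mathbb M\mathbf U)\le\mathsf E\{-\log f(\mathbb M\mathbf U)\}\le\log(V\nu^n)+\frac P\nu=\log V+n\log\frac{eP}n.\tag{13}$$

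For equality, draw $\bar{\mathbf X}\sim f$ and choose $\mathbf U\ge\mathbf 0$ with $\mathbb M\mathbf U=\bar{\mathbf X}$ and $\|\mathbf U\|_1=g(\bar{\mathbf X})$. By Lemma 1 applied to $\mathbb M$, this choice can be made piecewise linear, hence measurable. Then $\mathsf E\|\mathbf U\|_1=P$, and both inequalities in (13) are equalities. ∎

## Appendix C: Derivation of Capacity Results for $n_{\rm T}\ge n_{\rm R}$

### A. Proof of Theorem 1

Let $\mathbf X$ attain (7) for $\mathbb M=\mathbb H$ and $P=\mathcal E$. It satisfies (2), and $\mathsf h(\mathbf Y)\ge\mathsf h(\mathbf Y\mid\mathbf Z)=\mathsf h(\mathbb H\mathbf X)$. Subtracting $\mathsf h(\mathbf Z)$ gives (8). ∎

### B. Proof of Theorem 2

Let $\mathbf X$ satisfy (2). The stacked vector in (9) is nonnegative, and its expected $\ell_1$-norm is at most $P=\mathcal E+\mathsf E\|\mathbf Z\|_1/\varepsilon$. Its image $\mathbf Y$ has a density, since $\mathbf Z$ has one and is independent of $\mathbf X$. Proposition 1 with $\mathbb M=\mathbb H_\varepsilon$ bounds $\mathsf h(\mathbf Y)$, and subtracting $\mathsf h(\mathbf Z)$ gives (10). ∎

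### C. Proof of Theorem 3

Substitute $\mathsf h(\mathbf Z)=\frac n2\log(2\pi e\sigma^2)$ and $\mathsf E\|\mathbf Z\|_1\le n\sigma$ into (8) and (10):
$$\log V(\mathbb H)\ \le\ \mathsf C-n\log\frac{\mathcal E}\sigma-\frac n2\log\frac e{2\pi n^2}\ \le\ \log V(\mathbb H_\varepsilon)+n\log\Big(1+\frac{n\sigma}{\varepsilon\mathcal E}\Big).$$
For fixed $\varepsilon$, the last term vanishes as $\mathcal E/\sigma\to\infty$.

The set $\mathcal K(\mathbb H_\varepsilon)$ contains the compact set $\mathcal K(\mathbb H)$ and lies in its closed $\varepsilon$-neighborhood. These neighborhoods decrease to $\mathcal K(\mathbb H)$ as $\varepsilon\downarrow0$, so $V(\mathbb H_\varepsilon)\to V(\mathbb H)$. The middle expression therefore tends to $\log V(\mathbb H)$, and (6) gives (11). ∎

## Appendix D: Derivation of Capacity Results for $n_{\rm T}<n_{\rm R}$

Let the columns of $\mathbb B$ be an orthonormal basis of the column space of $\mathbb H$, and put $\widetilde{\mathbb H}=\mathbb B^{\mathsf T}\mathbb H$. The component of $\mathbf Y$ orthogonal to that space is Gaussian noise independent of $(\mathbf X,\mathbb B^{\mathsf T}\mathbf Z)$. Hence $\mathsf C$ is the capacity of the square channel
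$$\mathbb B^{\mathsf T}\mathbf Y=\widetilde{\mathbb H}\mathbf X+\mathbb B^{\mathsf T}\mathbf Z,\qquad\mathbb B^{\mathsf T}\mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I_{n_{\rm T}}).$$
Since $\widetilde{\mathbb H}^{\mathsf T}\widetilde{\mathbb H}=\mathbb H^{\mathsf T}\mathbb H$, we have $V(\widetilde{\mathbb H})=|\det\widetilde{\mathbb H}|=\det(\mathbb H^{\mathsf T}\mathbb H)^{1/2}$. Theorem 3 applied to $\widetilde{\mathbb H}$ gives (12). ∎

## Appendix E: The Finite-SNR Bounds of Yang et al.

Theorems 1 and 2 are designed for the limit, and we do not claim that they improve on [7] at finite SNR. For completeness, this appendix derives the bounds of [7, Thms. 1, 2, and 4]. It follows the route of [7], with the auxiliary densities taken there from [1] and [13].

### A. Lower Bound

The EPI [8, Thm. 17.7.3] states that $e^{2\mathsf h(\mathbf A+\mathbf B)/n}\ge e^{2\mathsf h(\mathbf A)/n}+e^{2\mathsf h(\mathbf B)/n}$ for independent random $n$-vectors with densities, whenever the entropies exist. Using it in the proof of Theorem 1 gives
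$$\mathsf C\ge\frac n2\log\Big(1+V(\mathbb H)^{2/n}\frac{e\mathcal E^2}{2\pi n^2\sigma^2}\Big).\tag{14}$$
By (6), this is [7, Thm. 1].

### B. Upper Bounds

Let $N$ be standard normal, with density $\varphi$ and tail function $Q$. For $\beta,\delta,s>0$ and $\tau=\delta/s$, put
$$b_1(s)=\log\big(\beta e^{-\tau^2/2}+\sqrt{2\pi}\,sQ(\tau)\big)+\frac{Q(\tau)+\tau\varphi(\tau)+\tau^2}2+\frac{\delta+s\varphi(\tau)}\beta,$$
$$b_2(s)=\log\Big(\beta+\sqrt{\tfrac{\pi e}2}\,s\Big)+\frac s{\sqrt{2\pi}\,\beta}.$$
We claim that every integrable $U\ge0$ independent of $N$ satisfies
$$\mathsf h(U+sN)\le\mathsf E\{U\}/\beta+b_k(s),\qquad k=1,2.\tag{15}$$
We use $\mathsf h(T)\le\log\int e^{-\psi}+\mathsf E\,\psi(T)$. For each choice of $\psi$ below, $\log\int e^{-\psi}$ is the first term of $b_k(s)$.

For $k=1$, take $\psi(t)=t^2/(2s^2)$ if $t\le-\delta$, and $\psi(t)=\tau^2/2+(t+\delta)/\beta$ otherwise. For $u\ge0$,
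$$\psi(u+sN)\le\frac{N^2}2\,1\{N\le-\tau\}+\frac{\tau^2}2+\frac{u+s(N+\tau)^+}\beta.$$
Now use $\mathsf E\{N^2\,1\{N\le-\tau\}\}=Q(\tau)+\tau\varphi(\tau)$ and $\mathsf E(N+\tau)^+\le\tau+\varphi(\tau)$.

For $k=2$, take $\psi(t)=(t^2/s^2-1)/2$ if $t\le0$, and $\psi(t)=t/\beta$ otherwise. With $v=u/s\ge0$,
$$\mathsf E\,\psi(u+sN)=\frac v2\big(vQ(v)-\varphi(v)\big)+\frac{\mathsf E(u+sN)^+}\beta\le\frac{u+s/\sqrt{2\pi}}\beta,$$
because $vQ(v)\le\varphi(v)$. This proves (15).

Next fix an NN-BP partition $\mathscr F$, listed in any order, and an input satisfying (2). Put
$$q_{\mathcal I}=\frac{|\det\mathbb H_{\mathcal I}|}{V(\mathbb H)},\qquad\bar\sigma_{\mathcal I,l}=\sigma\sqrt{[\mathbb H_{\mathcal I}^{-1}\mathbb H_{\mathcal I}^{-\mathsf T}]_{l,l}}.$$
Let $\widetilde{\mathcal I}$ be the first member of $\mathscr F$ whose cone contains $\mathbb H\mathbf X$, and let $\mathbf p$ be its law. The vector $\mathbf U=\mathbb H_{\widetilde{\mathcal I}}^{-1}\mathbb H\mathbf X$ is nonnegative, and $\|\mathbf U\|_1\le\|\mathbf X\|_1$ by (P2). Conditioning on $\widetilde{\mathcal I}$, changing coordinates, and using subadditivity gives
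$$\mathsf h(\mathbf Y)\le\mathsf H(\mathbf p)+\sum_{\mathcal I}p_{\mathcal I}\Big[\log|\det\mathbb H_{\mathcal I}|+\sum_{l=1}^n\mathsf h\big(U_l+(\mathbb H_{\mathcal I}^{-1}\mathbf Z)_l\,\big|\,\widetilde{\mathcal I}=\mathcal I\big)\Big].$$
Applying (15) to each scalar term, we obtain for $k=1,2$
$$\mathsf C\le\sup_{\mathbf p}\inf_{\beta,\delta>0}\Big\{\log V(\mathbb H)-\mathsf D(\mathbf p\|\mathbf q)-\mathsf h(\mathbf Z)+\frac{\mathcal E}\beta+\sum_{\mathcal I}p_{\mathcal I}\sum_{l=1}^nb_k(\bar\sigma_{\mathcal I,l})\Big\}.\tag{16}$$
These are the two bounds of [7, Thm. 2]. With $\beta=\mathcal E/n$ and $\delta=\sqrt{\sigma\mathcal E}$, each $b_k(\bar\sigma_{\mathcal I,l})$ equals $\log\beta+o(1)$ as $\mathcal E/\sigma\to\infty$, so both are asymptotically tight.

Finally, apply (14) and (16) to the square matrix $\widetilde{\mathbb H}$ of Appendix D. Its partition has one member, and $\widetilde{\mathbb H}^{-1}\widetilde{\mathbb H}^{-\mathsf T}=(\mathbb H^{\mathsf T}\mathbb H)^{-1}$. This gives the three bounds of [7, Thm. 4], with the unsubscripted $\widetilde\sigma$ there read as $\sigma$. ∎
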